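# Identifiability of Exponential-Family Causal Models with Hidden States

Claude

*Autonomous unpublished manuscript*

## Abstract

Bodik and Chavez-Demoulin proved that, when conditional distributions belong to exponential families, the causal direction is identifiable outside a finite-dimensional set of laws. Their theorem assumes that there are no hidden variables. We allow hidden variables with finitely many states, in both the true and the competing model, and determine the exceptional laws. For every pair of exponential families and any given numbers of states, these laws still form a finite-dimensional set. For the Gaussian and Gamma families, and all one-parameter families whose statistic has infinite support, we give a necessary and sufficient condition: the density is a signed sum of log-bilinear kernels satisfying an explicit sign condition. We obtain a dimension bound that is attained, and we extend the identifiability results to graphs with hidden confounders and mediators. The sample spaces are arbitrary, and the mechanisms and sufficient statistics need only be measurable.

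## 1 Introduction

Observational data can distinguish cause from effect only if the causal mechanism is restricted. In the conditionally parametric causal model (CPCM) of Bodik and Chavez-Demoulin (2025), the restriction is $Y\mid X\sim F(\theta(X))$, with a known family $F$ and an unknown function $\theta$. Their main theorem concerns exponential families. If the same law also satisfies $X\mid Y\sim\tilde F(\eta(Y))$, then $\theta$ is affine in the sufficient statistic of $\tilde F$, and the density of $X$ has a prescribed form. For families with $q$ and $s$ parameters, such laws depend on at most $(q+1)(s+1)-1$ parameters.

That theorem does not apply when the population contains unrecorded groups.

**Example 1.** A claim count may satisfy $Y\mid X,U\sim\mathrm{Poisson}(\lambda_U(X))$, where an unobserved type of driver $U$ also influences the engine power $X$.

**Example 2.** Measurements pooled from unlabelled sites may satisfy $Y\mid X,U\sim N(m_U(X),\sigma_U^2(X))$, with a different distribution of $X$ at each site.

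We study the model

$$Y\mid X,U\sim F(\theta_U(X)),\qquad U\in\{1,\dots,K\}\text{ hidden},\tag{1}$$

with an arbitrary joint law of $(X,U)$. A competing backward model may use its own hidden variable, unrelated to $U$. Both conditional distributions are then mixtures with unrestricted weights. Taking logarithms, the step on which the earlier proof rests, no longer separates the variables.

Our main result, Theorem 5, describes the laws that admit both explanations. It shows that both sources of identifiability in the earlier theorem survive: a non-affine mechanism, and a distribution of the cause outside a special family.

### 1.1 Setup and notation

The variables $X$ and $Y$ take values in measurable spaces $\mathcal X$ and $\mathcal Y$. An exponential family on $\mathcal Y$ is written

$$F(dy;\theta)=e^{\theta\cdot T(y)-A(\theta)}\,\nu(dy),\qquad\theta\in\Theta=\{A<\infty\}\neq\emptyset,\tag{2}$$

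where $\nu$ is a nonzero $\sigma$-finite measure, $T:\mathcal Y\to\mathbb R^q$ is measurable, and $A(\theta)=\log\int e^{\theta\cdot T}d\nu$. The backward family $\tilde F$ has base measure $\mu$ and statistic $S:\mathcal X\to\mathbb R^s$. Bivariate densities are taken with respect to $\mu\otimes\nu$.

An *exponential sum* in $T$ is a finite real linear combination of functions $e^{\beta\cdot T}$ with $\beta\in\mathbb R^q$. A function $\theta$ is *piecewise affine in $S$* if there are finitely many affine maps $\ell_1,\dots,\ell_n$ with $\theta(x)\in\{\ell_1(S(x)),\dots,\ell_n(S(x))\}$ for almost every $x$.

### 1.2 Related work

Arnold and Strauss (1991) showed that the densities with both conditionals in prescribed exponential families are the multiples of

$$\exp\{S(x)^\top MT(y)+\alpha\cdot S(x)+\beta\cdot T(y)\}.$$

We call these functions *Arnold–Strauss kernels*. The Gaussian case goes back to Bhattacharyya (1943), and Arnold, Castillo and Sarabia (2001) survey the subject. The theorem of Bodik and Chavez-Demoulin (2025, Section 3.2) is the causal counterpart of this description. More recently, Song, Park and Park (2026) characterized bivariate identifiability for semiparametric generalized linear models, and Mishra and Mitra (2026) treated graphs with ordinal and exponential-family nodes. These results concern models without hidden variables.

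Hidden groups have been studied under other restrictions. Hu et al. (2018) consider mixtures of additive noise models. Mazaheri et al. (2026) generically recover the Markov equivalence class of a large sparse graph under one global confounder with a known number of states. Hulsman, Balsells-Rodas and Magliacane (2026) identify hidden regimes with exponential-family noise and analytic mechanisms, and then apply unconfounded results within each regime. Ni (2026) gives a broader review. In our setting, arguing within each hidden state would miss some exceptional laws (Proposition 7(i)).

On the analytic side, A. L. Ronkin (1978) and L. I. Ronkin (1996) studied entire functions that are exponential polynomials in separate variables. This is the closest precedent we know for our functional equation. It corresponds to $S(x)=x$ and $T(y)=y$, with holomorphy assumed.

**Plan of the paper.** Section 2 defines the model. Section 3 states the bivariate results, and Section 4 treats graphs. Appendix A collects background results, and Appendix B contains the main proofs.

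## 2 Bivariate conditionally parametric models with hidden states

**Definition 1.** A law of $(X,Y)$ follows $CPCM_K(F)$ with graph $X\to Y$ if it satisfies (1) for some joint law of $(X,U)$ and some measurable maps $\theta_1,\dots,\theta_K:\mathcal X\to\Theta$. We write $w_u(x)=P(U=u\mid X=x)$.

The variable $U$ may be a confounder, a mediator, or a combination of several such variables. Weights may vanish and mechanisms may be constant.

We use three properties of a family.

- Let $\kappa(T)\in\{1,2,\dots,\infty\}$ be the least number of values that a combination $c\cdot T$, $c\ne0$, takes outside a null set.
- A set $B\subseteq\mathcal Y$ of positive measure is *irreducible* if, whenever a product of two exponential sums vanishes a.e. on $B$, one of the factors does. The family is irreducible if $\mathcal Y$ is.
- The family is *free* if the functions $e^{\beta\cdot T}$, $\beta\in\mathbb R^q$, are linearly independent modulo null sets. This is the condition of Yakowitz and Spragins (1968) for identifiable finite mixtures, imposed on all of $\mathbb R^q$.

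**Lemma 2.**

1. Up to a null set, the sample space of every exponential family is a finite disjoint union of irreducible sets.
2. Free families are irreducible. An irreducible family in which no $c\cdot T$, $c\ne0$, is a.e. constant has $\kappa(T)=\infty$.
3. The Gaussian and Gamma families are free. So is every family with $q=1$ and $\kappa(T)=\infty$, including the Poisson, exponential and Pareto families.
4. A family is irreducible if $T$ is analytic on a connected open subset of a Euclidean space and $\nu$ has a Lebesgue density there. This covers the Beta, Dirichlet and Wishart families.

The proof is in Appendix A.2.

## 3 Identifiability results

**Definition 3 (Identifiability).** A law is *$(K,L)$-reversible* if it follows both $CPCM_K(F)$ with graph $X\to Y$ and $CPCM_L(\tilde F)$ with graph $Y\to X$. Given candidate families $F_1,\dots,F_k$, the direction in (1) is *identifiable* if the law is not reversible for any finite $L$ and any candidate $\tilde F$.

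It suffices to treat one candidate at a time. The marginals of a reversible law are equivalent to $\mu$ and $\nu$, which is the support condition of the earlier theorem. Its density satisfies

$$p(x,y)=\sum_{u=1}^K a_u(x)e^{\theta_u(x)\cdot T(y)}=\sum_{v=1}^L b_v(y)e^{\eta_v(y)\cdot S(x)}\quad\text{a.e.},\tag{3}$$

where $a_u=p_Xw_ue^{-A(\theta_u)}\ge0$, and $b_v\ge0$ is defined likewise.

### 3.1 Identifiability from the mechanism

**Theorem 4.** There is an integer $C=C(K,L,q,s)$, not otherwise depending on the families, with the following property. If $\kappa(T)>C$ and the law generated by (1) is $(K,L)$-reversible, then each $\theta_u$ is piecewise affine in $S$ on $\{w_u>0\}$, with at most $C$ affine maps.

In particular, when $\kappa(T)=\infty$, a single state whose mechanism is not piecewise affine in $S$ on $\{w_u>0\}$ excludes the backward model for every $L$.

Because $C$ is uniform, the first statement also applies to finite supports, such as a binomial effect with sufficiently many trials.

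**Idea of the proof.** Regard the values of all the functions in (3) as coordinates. The equation becomes $\Phi(\xi(x),\zeta(y))=0$ for one fixed analytic function $\Phi$. By o-minimality, it extends from the points that occur to a bounded number of products of connected analytic manifolds, even when $X$ and $Y$ are discrete. On each product, a transcendence theorem of Ax shows that terms can cancel only if their exponents differ by a function of the first variable plus a function of the second. Positivity then pairs each forward term with a backward term. The full proof is in Appendices B.1 and B.2.

### 3.2 The non-identifiable distributions

Partition $\{1,\dots,K\}$ and $\{1,\dots,L\}$ into the same number $R$ of nonempty sets $I_1,\dots,I_R$ and $J_1,\dots,J_R$. Consider

$$p(x,y)=\sum_{r=1}^R e^{S(x)^\top M_rT(y)}\sum_{u\in I_r}\sum_{v\in J_r}c_{uv}\,e^{\alpha_v\cdot S(x)+\beta_u\cdot T(y)},\tag{4}$$

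with $M_r\in\mathbb R^{s\times q}$, $\alpha_v\in\mathbb R^s$, $\beta_u\in\mathbb R^q$ and $c_{uv}\in\mathbb R$. To (4) we attach two finitely supported signed measures, where $\delta$ denotes a point mass:

$$\rho_x=\sum_r\sum_{u\in I_r,\,v\in J_r}c_{uv}e^{\alpha_v\cdot S(x)}\,\delta_{M_r^\top S(x)+\beta_u},\qquad
\tilde\rho_y=\sum_r\sum_{u\in I_r,\,v\in J_r}c_{uv}e^{\beta_u\cdot T(y)}\,\delta_{M_rT(y)+\alpha_v}.\tag{5}$$

Finally, put

$$\tilde d(K,L)=Kq+Ls+\max\{qs+KL,\ \min(K,L)\,qs+\max(K,L)\}-1.\tag{6}$$

**Theorem 5 (Main theorem).**

**(a)** If $F$ and $\tilde F$ are irreducible, every $(K,L)$-reversible law has a density of the form (4). These laws therefore lie in finitely many families with at most $\tilde d(K,L)$ real parameters each.

**(b)** If $F$ and $\tilde F$ are free, a law is $(K,L)$-reversible if and only if it has a density (4) with $\rho_x\ge0$ and $\tilde\rho_y\ge0$ for almost all $x$ and $y$. In that case, every forward representation satisfies, for almost every $x$,

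$$\sum_ua_u(x)\delta_{\theta_u(x)}=\rho_x,\qquad p_X(x)=\int e^{A(\theta)}\rho_x(d\theta).\tag{7}$$

**(c)** Suppose that both families are free and that the parameters $(M,\alpha,\beta)$ of integrable Arnold–Strauss kernels contain a nonempty open set. Then the bound (6) is attained: formula (4), normalized, maps a nonempty open subset of $\mathbb R^{\tilde d(K,L)}$ injectively into the $(K,L)$-reversible laws.

**(d)** For arbitrary exponential families, split the sample spaces into $n$ and $\tilde n$ irreducible sets. Every $(K,L)$-reversible density has the form (4) on each product of two such sets. These laws therefore lie in finitely many families with at most $n\tilde n(\tilde d(K,L)+1)-1$ parameters each.

The proof is in Appendix B.3. For $K=L=1$, formula (4) is a single kernel, the identities (7) are the two conditions of Bodik and Chavez-Demoulin, and $\tilde d(1,1)=(q+1)(s+1)-1$ is their bound. For reducible families without hidden states, their bound remains sharper than (d).

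**Consequence 6.**

1. For Poisson families in both directions, the exact dimension is $KL+K+L$. In a reversible model, the rates with positive weight lie on at most $K$ curves $x\mapsto e^{mx+\beta}$.
2. For Gaussian families in both directions, the exact dimension is (6) with $q=s=2$. It is $8$ for $K=L=1$ and $17$ for $K=L=2$.
3. Let $Y\mid X,U\sim N(b_UX+m_U,\sigma_U^2)$. No Gaussian backward model exists, for any $L$, unless $p_X$ is a finite linear combination of exponentials of quadratic polynomials. In particular, none exists if $X$ has a Student distribution.

The dimension $8$ agrees with Bhattacharyya (1943). The value $6$ reported by Bodik and Chavez-Demoulin omits translations of the two variables. For example, $\exp\{-[1+(x-1)^2][1+y^2]/2\}$ has Gaussian conditionals in both directions.

### 3.3 Limits of the results

Signed coefficients, a condition on $\kappa(T)$, and finiteness of the number of states are all needed.

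**Proposition 7.**

**(i)** For the family $N(\theta,1)$ in both directions, there is a $(3,3)$-reversible law that is not a finite mixture of $(1,1)$-reversible laws.

**(ii)** Let $\kappa(T)=n<\infty$. There are $\theta_0$ and $c\neq0$ such that, for every measurable $\tau:\mathcal X\to[0,1]$, some $(n+1,1)$-reversible model has a state with constant positive weight and mechanism $\theta_0+\tau(x)c$.

**(iii)** Let $F$ be Poisson, let $\tilde F$ be the family of exponential distributions, and let $K=1$. If the backward model may have countably many states, then every rate $\lambda(x)=1+\sum_{k\ge1}c_ke^{-kx}$, with summable $c_k\ge0$, occurs in a reversible law.

Consequence 6 and Proposition 7 are proved in Appendix B.4.

## 4 Multivariate case

**Definition 8.** A *latent CPCM* is a Bayesian network on observed nodes $V=\{1,\dots,d\}$ and finitely many hidden nodes. Each hidden node has finitely many states and an arbitrary conditional distribution given its parents, which may be observed or hidden. For $j\in V$, let $pa_j$ be its observed parents and $U_j$ the joint state of its hidden parents. If $pa_j=\emptyset$, we call $j$ a source, and the law of $X_j$ given $U_j$ is arbitrary. Otherwise,

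$$X_j\mid X_{pa_j},U_j\sim F_j\big(\theta_{j,U_j}(X_{pa_j})\big)$$

for an exponential family $F_j$ with statistic $T_j$. The graph $\mathcal G$ of the model is the subgraph induced on $V$. The model is *positive* if the joint law of all nodes is equivalent to the product of its marginals.

Mechanisms may ignore some of their arguments, so a model can carry superfluous edges. We therefore call $\mathcal G$ identifiable if it is contained in the graph of every competing model with the same observed law.

**Theorem 9.** Consider a positive latent CPCM with graph $\mathcal G$ and $\kappa(T_j)=\infty$ at every non-source node. Let a second latent CPCM, with any hidden structure, generate the same observed law. Denote its graph by $\mathcal G'$, its families by $\tilde F_i$, and their statistics by $S_i$, with $S_i=0$ at its sources.

Suppose that $\mathcal G\not\subseteq\mathcal G'$. Then there are an edge $i\to j$ of $\mathcal G$ and a set $N\subseteq V\setminus\{i,j\}$ of non-descendants of $j$ such that $N\cup\{i,j\}$ contains the $\mathcal G$-parents of all its members and, for almost every value $z$ of $X_N$, the following hold.

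**(a)** For every state $u$ of positive probability, $x_i\mapsto\theta_{j,u}(x_i,z)$ is piecewise affine in $S_i$.

**(b)** If the families of both models are irreducible, then either each of these maps takes finitely many values a.e., or the density of $(X_i,X_j)$ given $X_N=z$ has the form (4) for $F_j$, $\tilde F_i$ and some $K,L$.

**Consequence 10.**

1. Assume positivity and $\kappa(T_j)=\infty$ as above. Suppose that, for each edge $i\to j$ and each candidate statistic $S$ for $X_i$, some $\theta_{j,u}(\cdot,z)$ fails to be piecewise affine in $S$ for a non-null set of values $z$ of the other parents. Then $\mathcal G$ is identifiable.
2. Let one finite-state hidden confounder point to all observed nodes. In each state, let every node, including the sources, be Poisson with a log-rate that is affine in its parents. If every edge has a nonzero coefficient in some state of positive probability, then $\mathcal G$ is identifiable among all latent CPCMs with Poisson non-source nodes.

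In the second statement every mechanism is affine, so identifiability comes from the form (4). The proofs are in Appendices B.5 and B.6. Removing sinks one at a time follows Peters et al. (2014). An additional step is needed here because hidden mediators can transmit arbitrary functions of a sink to later nodes.

## 5 Conclusion and future research

Finite-state hidden variables enlarge the set of non-identifiable exponential-family models in a controlled way. The set remains finite-dimensional for given numbers of states, and for free families it is described exactly by (4) and (5).

Several questions remain. Our proof gives no numerical value for $C$. The multivariate conditions are sufficient, and we do not claim that they are necessary. The negative binomial family with varying size and the two-parameter generalized Pareto family are not exponential families and are not covered. We also do not address estimation from finite samples.

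## Appendix A. Background

### A.1 Cited results

"Definable" means definable with parameters in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. Functions built from polynomials and $\exp$ are definable, as are their zero sets. We use the following facts (van den Dries and Miller, 1994; van den Dries, 1998, Chapters 3 and 4).

**(O1)** Every definable set is a finite disjoint union of analytic cells. A cell is a definable analytic submanifold that is either a point or analytically diffeomorphic to a connected open subset of a Euclidean space. The number of cells needed for the fibres of a definable subset of $\mathbb R^k\times\mathbb R^m$ is bounded over all fibres.

**(O2)** Dimension is monotone on definable sets, and the dimension of a finite union is the maximum of the dimensions, with $\dim\emptyset=-\infty$. A definable subset of a cell $D$ has dimension $\dim D$ exactly when it has nonempty interior in $D$. Hence a definable analytic function that is not identically zero on $D$ has a zero set of smaller dimension in $D$.

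**Ax's theorem** (Ax, 1971, Theorem 3). Let a field carry derivations whose common constants are $\mathbb R$. Let $y_1,\dots,y_l$ and nonzero $z_1,\dots,z_l$, with $l\geq1$, satisfy $\partial z_i=z_i\,\partial y_i$ for each of these derivations. If the $y_i$ are $\mathbb Q$-linearly independent modulo $\mathbb R$, then $\mathbb R(y_1,\dots,y_l,z_1,\dots,z_l)$ has transcendence degree at least $l+1$ over $\mathbb R$.

**Borel's theorem** (Borel, 1897). If $f_1,\dots,f_n$ are entire functions with nonconstant pairwise differences, then $e^{f_1},\dots,e^{f_n}$ are linearly independent over $\mathbb C$. We use this only for Consequence 10.

### A.2 Proof of Lemma 2

1. Equip $\mathbb R^q$ with the image of $\nu$ under $T$. Call a cell $D$ good if no definable subset of smaller dimension has null complement in $D$. Good cells have positive measure. A cell that is not good is, up to a null set, a finite disjoint union of cells of smaller dimension. By induction on dimension, $\mathbb R^q$ is, up to a null set, a finite disjoint union of good cells.

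   Let $D$ be good, and let $f(T)g(T)=0$ a.e. on $T^{-1}(D)$ for two exponential sums. By (O2), $fg$ vanishes identically on $D$. Since $D$ is connected, one of the analytic functions $f,g$ vanishes on $D$. Thus $T^{-1}(D)$ is irreducible.

2. Order $\mathbb R^q$ lexicographically. In a product of two nonzero exponential sums, the largest exponent occurs only once, so freeness makes the product nonzero. Next, if $c\cdot T\in\{t_1,\dots,t_n\}$ a.e., then $\prod_i(e^{c\cdot T}-e^{t_i})=0$ a.e. Irreducibility makes $c\cdot T$ a.e. constant.

3. For $T=(y,y^2)$ and $T=(\log y,y)$, one term of a nontrivial exponential sum dominates the others as $y\to\infty$. For $q=1$, a nontrivial real exponential sum in one variable has finitely many zeros, by Rolle's theorem.

4. Exponential sums are analytic, and a nonzero analytic function on a connected open set has a Lebesgue-null zero set. ∎

## Appendix B. Proofs

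### B.1 Three auxiliary lemmas

The first lemma is a uniform version of a known Noetherian property of such zero sets (Tougeron, 1991). We include the proof.

**Lemma 11.** Let $\Phi:\mathbb R^m\times\mathbb R^n\to\mathbb R$ be analytic and definable. For an arbitrary set $Z\subseteq\mathbb R^n$, put

$$Z^\perp=\{\xi:\Phi(\xi,\zeta)=0\text{ for all }\zeta\in Z\}.$$

Then $Z^\perp=Z_*^\perp$ for a finite subset $Z_*\subseteq Z$. Moreover, $Z^\perp$ is a disjoint union of cells whose number is bounded in terms of $\Phi$ alone.

*Proof.* By (O1), there is a bound $c(k)$ on the number of cells needed for $Y^\perp$ when $|Y|\le k$. Put $k_0=0$ and $k_{t+1}=k_t+c(k_t)$. We construct sets $Z_t\subseteq Z$ with $|Z_t|\le k_t$ such that $Z_t^\perp\setminus Z^\perp$ lies in a definable set of dimension at most $m-t$. Start with $Z_0=\emptyset$.

Given $Z_t$, split $Z_t^\perp$ into at most $c(k_t)$ cells. For each cell $D\not\subseteq Z^\perp$, choose $\zeta_D\in Z$ such that $\Phi(\cdot,\zeta_D)$ is not identically zero on $D$. The part of $D$ where it is nonzero is nonempty, open in $D$, and contained in $Z_t^\perp\setminus Z^\perp$. Hence $\dim D\le m-t$, and its zero set in $D$ has dimension at most $m-t-1$.

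Add all the $\zeta_D$ to $Z_t$ to form $Z_{t+1}$. The union of these zero sets contains $Z_{t+1}^\perp\setminus Z^\perp$, which completes the induction. Take $Z_*=Z_{m+1}$. The required bound is $c(k_{m+1})$. ∎

A function of two variables is *additive* if it has the form $\varphi(\xi)+\psi(\zeta)$.

**Lemma 12.** Let $D,D'$ be cells. Let $\mathcal A$ consist of the finite sums of products $\varphi(\xi)\psi(\zeta)$, with $\varphi$ analytic on $D$ and $\psi$ analytic on $D'$. Let $f_i,g_i\in\mathcal A$ for $i=1,\dots,n$, and suppose that $f_i-f_j$ is not additive for $i\ne j$. If $\sum_ig_ie^{f_i}=0$ on $D\times D'$, then every $g_i$ is zero.

*Proof.* The case $n=1$ is trivial, and $n=1$ if either cell is a point. We may therefore identify $D$ and $D'$ with connected open sets.

Write all $f_i,g_i$ as sums of products, and let $\varphi_1,\dots,\varphi_m$ be the factors defined on $D$. Work in the fraction field of the analytic functions on $D$, where the common constants of the partial derivatives are $\mathbb R$. Let $E_k$ be the field generated over $\mathbb R$ by the $\varphi_l$ and their derivatives up to order $k$. The field $E=\bigcup_kE_k$ is closed under differentiation.

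**Step 1.** The set $\Gamma=\{\varphi\in\operatorname{span}_{\mathbb R}(\varphi_1,\dots,\varphi_m):e^\varphi\in E\}$ is countable modulo constants.

Indeed, $E_k$ has finite transcendence degree. By Ax's theorem, this degree bounds the number of elements of $\Gamma$ that have $e^\varphi\in E_k$ and are $\mathbb Q$-linearly independent modulo constants. For each $k$, the elements with $e^\varphi\in E_k$ therefore lie, modulo constants, in a finite-dimensional $\mathbb Q$-vector space.

**Step 2.** Put $e_i=e^{f_i(\cdot,\zeta)}$. For Lebesgue-almost every $\zeta$, no ratio $e_i/e_j$ with $i\ne j$ belongs to $E$.

To see this, let $f=f_i-f_j$. Since $f$ is not additive, there are $\xi,\xi'$ for which $\Delta(\zeta)=f(\xi,\zeta)-f(\xi',\zeta)$ is nonconstant. If $e_i/e_j\in E$, then $\Delta(\zeta)$ belongs to the countable set $\{\varphi(\xi)-\varphi(\xi'):\varphi\in\Gamma\}$. Every level set of the nonconstant analytic function $\Delta$ is null.

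**Step 3.** For such a $\zeta$, the $e_i$ are linearly independent over $E$.

This is a standard argument in differential algebra (see Rosenlicht, 1975). Take a shortest relation and, after relabelling, write it as $1+\sum_{i=2}^lc_ie_i/e_1=0$, with $l\ge2$ and nonzero $c_i\in E$. Each partial derivative of $c_ie_i/e_1$ is an $E$-multiple of $e_i/e_1$. Differentiating thus gives a shorter relation, all of whose terms must vanish. Hence $c_2e_2/e_1$ is constant, contrary to Step 2.

Since $g_i(\cdot,\zeta)\in E$, we conclude that $g_i(\cdot,\zeta)=0$ for almost every $\zeta$. Continuity gives $g_i=0$. ∎

For use in Section 4, we consider an equation more general than (3):

$$\sum_{u=1}^Ka_u(x)h_u(y)e^{\theta_u(x)\cdot T(y)}=\sum_{v=1}^Lg_v(x)b_v(y)e^{\eta_v(y)\cdot S(x)}.\tag{8}$$

It is assumed to hold outside a $\mu\otimes\nu$-null set. Its coefficients may have either sign, and its functions need not be measurable.

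**Lemma 13.** There is $C=C(K,L,q,s)$ with the following property. Whenever (8) holds, there are at most $C$ nonempty sets $\mathcal X_i$ covering almost all of $\mathcal X$, and at most $C$ nonempty sets $\mathcal Y_j$ covering almost all of $\mathcal Y$. On each $\mathcal X_i\times\mathcal Y_j$, the $K+L$ terms of (8) split into classes such that:

1. the exponents of two terms in one class differ by an additive function;
2. in each class, the sum of the left-hand terms equals the sum of the right-hand terms at every point.

*Proof.* Put $\xi(x)=((a_u),(g_v),(\theta_u),S)(x)$ and $\zeta(y)=((h_u),(b_v),(\eta_v),T)(y)$. The difference of the two sides of (8) is $\Phi(\xi(x),\zeta(y))$, where $\Phi$ is analytic, definable, and determined by $K,L,q,s$.

By Fubini's theorem, there is a conull set of values $y$ for each of which (8) holds for almost every $x$. Let $Z$ be its image under $\zeta$. By Lemma 11, $Z^\perp$ is cut out by finitely many of these equations. Hence $\xi(x)\in Z^\perp$ for almost every $x$.

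Let $Z^{\perp\perp}=\{\zeta:\Phi(\xi,\zeta)=0\text{ for all }\xi\in Z^\perp\}$. It contains $Z$, and $\Phi$ vanishes on $Z^\perp\times Z^{\perp\perp}$. Lemma 11, applied in each variable, splits these two sets into at most $C$ cells $D_i$ and $D_j'$.

On $D_i\times D_j'$, put two terms in one class when their exponents differ by an additive function. If $f$ is one exponent of a class, then the contribution of that class to $\Phi$ is $ge^f$ with $g\in\mathcal A$. By Lemma 12, each contribution vanishes. Take the nonempty sets among $\mathcal X_i=\xi^{-1}(D_i)$ and $\mathcal Y_j=\zeta^{-1}(D_j')$. ∎

### B.2 Proof of Theorem 4

We prove the conclusion on $\{a_u>0\}$ for equation (8), assuming only that all $a_u\ge0$, all $h_u>0$, and $\kappa(T)>C$. Take the sets from Lemma 13.

The differences $T(y)-T(y')$, with $y,y'$ in a common set $\mathcal Y_j$, span $\mathbb R^q$. Otherwise some $c\cdot T$, $c\ne0$, would be constant on each $\mathcal Y_j$, giving $\kappa(T)\le C$. Choose pairs $y_l,y_l'\in\mathcal Y_{j_l}$ such that the vectors $t_l=T(y_l)-T(y_l')$, $l=1,\dots,q$, form a basis.

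Fix $u$ and a set $\mathcal X_i$ containing a point $x_0$ with $a_u(x_0)>0$. On $\mathcal X_i\times\mathcal Y_{j_l}$, the class of the left-hand term $u$ contains a right-hand term $v$, because its left-hand sum is positive at $(x_0,y_l)$. The exponents of these two terms differ by an additive function. Therefore

$$\theta_u(x)\cdot t_l-\big(\eta_v(y_l)-\eta_v(y_l')\big)\cdot S(x)$$

is constant on $\mathcal X_i$. This holds for each $l$, with $v$ depending on $l$, so $\theta_u$ is affine in $S$ on $\mathcal X_i$. There are at most $C$ such sets.

We record for later use that, if all $\eta_v$ are zero, then $\theta_u$ is constant on each such $\mathcal X_i$. ∎

### B.3 Proof of Theorem 5

We use the elementary fact behind the theorem of Arnold and Strauss. Suppose that $H(\cdot,y)\in\operatorname{span}(\varphi_i)$ for every $y$ and $H(x,\cdot)\in\operatorname{span}(\psi_j)$ for every $x$, for two finite lists of functions. Then

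$$H(x,y)=\sum_{i,j}c_{ij}\varphi_i(x)\psi_j(y)\tag{9}$$

for some constants $c_{ij}$. Indeed, reduce the $\varphi_i$ to a basis and choose points $x_l$ for which $(\varphi_i(x_l))$ is invertible. The coefficients of $H(\cdot,y)$ are then fixed linear combinations of the functions $H(x_l,y)$.

**Part (a): the form on one product.** We derive (4) from (3) without using the signs of the $b_v$.

Delete the null sets where $S$ and $T$ lie outside the closed supports of their image measures. An exponential sum that vanishes a.e. now vanishes everywhere. Apply Lemma 13.

Some set $\mathcal Y_*$ among the $\mathcal Y_j$ is *determining*: an exponential sum that vanishes on it vanishes everywhere. Otherwise, choose for each $\mathcal Y_j$ a nonzero sum vanishing there. The product of these sums vanishes a.e., contradicting irreducibility. Choose a determining set $\mathcal X_*$ in the same way, and fix $(x_0,y_0)\in\mathcal X_*\times\mathcal Y_*$.

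A class with terms from only one side sums to zero on this product and can be discarded. Consider another class, with left indices $I$ and right indices $J$. The operation

$$f\mapsto f(x,y)-f(x_0,y)-f(x,y_0)+f(x_0,y_0)$$

annihilates additive functions. It therefore sends all exponents of the class to the same function

$$H(x,y)=(\theta_u(x)-\theta_u(x_0))\cdot(T(y)-T(y_0))=(\eta_v(y)-\eta_v(y_0))\cdot(S(x)-S(x_0)),$$

for $u\in I$ and $v\in J$. By (9), $H=(S(x)-S(x_0))^\top M(T(y)-T(y_0))$ for some matrix $M$.

Put $\beta_u=\theta_u(x_0)-M^\top S(x_0)$ and $\alpha_v=\eta_v(y_0)-MT(y_0)$. Then

$$\theta_u(x)\cdot T(y)=S(x)^\top MT(y)+\beta_u\cdot T(y)+(\text{a function of }x),$$

$$\eta_v(y)\cdot S(x)=S(x)^\top MT(y)+\alpha_v\cdot S(x)+(\text{a function of }y).$$

Divide the common sum of the class by $e^{S^\top MT}$. For fixed $x$, the quotient lies in the span of the $e^{\beta_u\cdot T}$, $u\in I$. For fixed $y$, it lies in the span of the $e^{\alpha_v\cdot S}$, $v\in J$. By (9), it equals $\sum_{u\in I,v\in J}c_{uv}e^{\alpha_v\cdot S+\beta_u\cdot T}$.

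Sum over the classes, and assign unused indices to any class with zero coefficients. Both sides of (3) then equal a function $Q$ of the form (4) on $\mathcal X_*\times\mathcal Y_*$.

**Part (a): extension.** For $x\in\mathcal X_*$, the left side of (3) minus $Q$ is an exponential sum in $T$ that vanishes on $\mathcal Y_*$. It therefore vanishes for all $y$. By Lemma 13, the two sides of (3) agree at every point of $\mathcal X_*\times\bigcup_j\mathcal Y_j$. Thus, for $y\in\bigcup_j\mathcal Y_j$, the right side minus $Q$ is an exponential sum in $S$ that vanishes on $\mathcal X_*$, and hence everywhere. This proves $p=Q$ a.e.

**Part (a): parameter count.** Formula (4) has $Rqs+Kq+Ls+\sum_r|I_r||J_r|$ parameters. Moreover,

$$\sum_r|I_r||J_r|=\sum_r(|I_r|-1)(|J_r|-1)+K+L-R\le(K-R)(L-R)+K+L-R.$$

The resulting bound is convex in $R$, so it is largest at $R=1$ or $R=\min(K,L)$. At both values the inequality is an equality, and the larger total is $\tilde d(K,L)+1$. Normalization determines the common scale of the $c_{uv}$ and removes one parameter.

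**Part (b).** A reversible law has the form (4) by (a), so $p(x,y)=\int e^{\theta\cdot T(y)}\rho_x(d\theta)$. Comparing with (3) and using freeness gives the first identity in (7), and hence $\rho_x\ge0$. Integration in $y$ gives the second identity. By symmetry, $\tilde\rho_y\ge0$.

Conversely, let a probability density (4) satisfy both sign conditions. Then $p_X(x)=\int e^Ad\rho_x$ is finite a.e., so the atoms of $\rho_x$ lie in $\Theta$. Assign each atom $\theta$ to the least index $u$ with $\theta=M_r^\top S(x)+\beta_u$, where $u\in I_r$. Set

$$\theta_u(x)=\theta,\qquad w_u(x)=e^{A(\theta)}\rho_x(\{\theta\})/p_X(x).$$

Give unused indices weight zero and a fixed parameter in $\Theta$. Where $p_X=0$, any choice will do. These measurable functions give a forward model with $K$ states. The same construction gives a backward model with $L$ states.

**Part (c).** We first show that, for free families, Arnold–Strauss kernels with distinct parameters are linearly independent. Write a relation as

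$$\sum_{(M,\beta)}a_{M,\beta}(x)\,e^{(M^\top S(x)+\beta)\cdot T(y)}=0\quad\text{a.e.},$$

where the pairs $(M,\beta)$ are distinct and each $a_{M,\beta}$ is an exponential sum in $S$.

For two distinct pairs, some coordinate of $(M-M')^\top S+\beta-\beta'$ has the form $\gamma\cdot S+\gamma_0$ with $(\gamma,\gamma_0)\ne0$. The exponential sum $e^{\gamma\cdot S+\gamma_0}-1$ is nonzero by freeness. Let $h$ be the product of these sums. Where $h(x)\ne0$, the vectors $M^\top S(x)+\beta$ are distinct. Freeness of $F$ therefore gives $ha_{M,\beta}=0$ a.e. Irreducibility and freeness of $\tilde F$ now make all coefficients zero.

Choose partitions that maximize the parameter count. Take a product of three open sets of values of $M$, $\alpha$ and $\beta$ on which the kernels are integrable. Let the $M_r$ range over pairwise disjoint open balls in the first set, and treat the $\alpha_v$ and $\beta_u$ likewise. Let all $c_{uv}$ be positive, with one fixed at $1$.

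After normalization, all these laws are reversible by (b). By linear independence, the law determines the kernels and the ratios of their coefficients, and the disjoint balls determine the labels. The parametrization is therefore injective.

**Part (d).** Restrict (3) to a product of two irreducible sets and apply the derivation in (a). Each product contributes at most $\tilde d(K,L)+1$ parameters, and there is one overall normalization. ∎

### B.4 Proofs of Consequence 6 and Proposition 7

**Consequence 6.** For Poisson families, every kernel with $M<0$ is integrable. For Gaussian families with Lebesgue base measure, all small perturbations of $e^{-x^2y^2-x^2-y^2}$ are integrable, because $|x^iy^j|\le(1+x^2)(1+y^2)$ for $0\le i,j\le2$. The first two statements follow from Theorem 5(b) and (c).

For the third, the maps $\theta_u(x)$ and $M_r^\top S(x)+\beta_u$ are polynomial. Outside a finite set of $x$, distinct maps among them take distinct values. By (5) and (7), all atoms of $\rho_x$ lie at the points $\theta_u(x)$, and their masses are a.e. exponential sums in $(x,x^2)$. Each $A(\theta_u(x))$ is quadratic, so $p_X$ is also such a sum. As $x\to\infty$, a nonzero sum of this kind is asymptotic to one of its terms. It therefore cannot be a Student density. ∎

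**Proposition 7.** (i) Take standard Gaussian base measures and

$$p(x,y)\propto e^{xy/2}\big[(1+2\cosh x)(1+2\cosh y)-2\big].$$

This is integrable and has the form (4), with $R=1$ and $\alpha_v,\beta_u\in\{-1,0,1\}$. Up to normalization, the masses of $\rho_x$ are $1+2\cosh x$ (twice) and $2\cosh x-1$. They are positive, and the same holds for $\tilde\rho_y$. The law is therefore reversible. However, the kernel $e^{xy/2}$ has a negative coefficient. Linear independence of the kernels excludes a representation as a finite positive mixture.

(ii) Let $c\cdot T$ take $n$ values a.e., and fix $\theta_0\in\Theta$. The distributions $Q_\tau=F(\theta_0+\tau c)$ exist for all real $\tau$. Their densities with respect to $Q_0$ are functions of $c\cdot T$. By the Vandermonde determinant, $Q_\tau=\sum_{i=1}^n\gamma_i(\tau)Q_i$, with continuous $\gamma_i$ summing to one. For small $\varepsilon>0$ and all $\tau\in[0,1]$,

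$$\frac1n\sum_{i=1}^nQ_i=\varepsilon Q_\tau+\sum_{i=1}^n\Big(\frac1n-\varepsilon\gamma_i(\tau)\Big)Q_i$$

is a mixture with positive weights. Substitute $\tau=\tau(x)$, and let $X$ have a distribution in $\tilde F$. Then $X$ and $Y$ are independent, so a backward model with one state exists.

(iii) Take $p_X(x)\propto e^{\lambda(x)-x}$ on $(0,\infty)$. The conditional density of $X$ given $Y=y$ is proportional to $e^{-x}\lambda(x)^y$. This equals $\sum_{k\ge0}d_k(y)e^{-(k+1)x}$ with $d_k(y)\ge0$, which is a countable mixture of exponential densities after normalization. ∎

### B.5 Proof of Theorem 9

**Step 1: densities.** Let $\pi_k$ be the marginal law of $X_k$, and take densities with respect to products of the $\pi_k$. Discard hidden configurations of probability zero. In the first model, node $k$ has conditional densities

$$f_{k,u}(x_k\mid x_{pa_k})=h_{k,u}(x_k)\exp\{\theta_{k,u}(x_{pa_k})\cdot T_k(x_k)-A_k(\theta_{k,u}(x_{pa_k}))\}.$$

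At a source, the exponent is zero. At other nodes, $h_{k,u}=d\nu_k/d\pi_k>0$, where $\nu_k$ is the base measure of $F_k$. The second model has the same form, with factors $g_{k,v}$ in place of $h_{k,u}$ and observed parents $pa_k'$.

Choose topological orders of the two full networks, and let $\prec$ and $\prec'$ be their restrictions to $V$. Call $W\subseteq V$ *closed* if $pa_k\subseteq W$ for all $k\in W$. For closed $W$ and $k\in W$, put $W_k=\{l\in W:l\preceq k\}$, which is also closed. The Markov property gives

$$p_{W_k}=p_{W_k\setminus k}\sum_uw_{k,u}f_{k,u},\qquad w_{k,u}=P(U_k=u\mid X_{W_k\setminus k}).\tag{10}$$

We use (10) recursively to fix pointwise versions of these densities. By positivity, the densities and the weights are positive a.e.

**Step 2: choosing the edge.** Start with $W=V$, and let $b$ be the $\prec'$-last element of $W$. If $b$ has no $\mathcal G$-child in $W$ and $pa_b\subseteq pa_b'$, remove $b$ and repeat. The set $W$ remains closed and remains an initial segment of $\prec'$. Since $\mathcal G\not\subseteq\mathcal G'$, the process stops in one of two cases.

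- **Case 1.** The node $b$ has a $\mathcal G$-child in $W$. Put $i=b$, and let $j$ be its $\prec$-last child in $W$.
- **Case 2.** It has no such child, but some $i$ lies in $pa_b\setminus pa_b'$. Put $j=b$.

In both cases, $b\preceq j$, and $b\notin pa_k$ for all $k\in W$ with $k\succ j$.

**Step 3: removing later nodes.** For $b\in W'\subseteq W$, call a function of $x_{W'}$ *expandable* if, outside a null set, it is a finite sum of terms

$$c(x_{W'\setminus b})\,g_{b,v}(x_b)\exp\{\eta(x_{pa_b'\cap W'})\cdot S_b(x_b)\},\tag{11}$$

where $c$ may have either sign. The factorization of the second model shows that $p_W$ is expandable. We claim that, for $k\in W$ with $k\succ j$, expandability of $p_{W_k}$ implies expandability of $p_{W_k\setminus k}$.

Let $\Omega$ be a conull set of values $x_k$ for each of which the expansion holds for almost all values of the other coordinates. Apply Lemma 11 to

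$$\Phi\big((\gamma_u,\theta_u)_u,((h_u)_u,t)\big)=\sum_u\gamma_uh_ue^{\theta_u\cdot t},\qquad Z=\{((h_{k,u}(x))_u,T_k(x)):x\in\Omega\}.$$

We obtain points $x^1,\dots,x^n\in\Omega$, independent of $x_{pa_k}$, with the following property. If $\sum_u\gamma_uf_{k,u}(\cdot\mid x_{pa_k})$ vanishes at these points, then it vanishes on $\Omega$. Its integral $\sum_u\gamma_u$ is then zero.

The functional $\gamma\mapsto\sum_u\gamma_u$ is therefore a linear combination of the $n$ evaluation functionals. In other words, there are numbers $\lambda_l(x_{pa_k})$ with

$$\sum_l\lambda_l(x_{pa_k})f_{k,u}(x^l\mid x_{pa_k})=1\quad\text{for every }u.$$

Together with (10), this gives

$$p_{W_k\setminus k}=\sum_l\lambda_l(x_{pa_k})\,p_{W_k}(\,\cdot\,,x^l).$$

The $\lambda_l$ do not involve $x_b$, and the points $x^l$ are fixed. The right side is thus expandable, which proves the claim. Removing the nodes after $j$ in decreasing order shows that $p_{W_j}$ is expandable.

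**Step 4: the bivariate equation.** Put $N=W_j\setminus\{i,j\}$. For almost every value $z$ of $X_N$, equations (10) and (11) give (8) in the variables $(x,y)=(x_i,x_j)$, with

$$a_u=p_{W_j\setminus j}\,w_{j,u}\,e^{-A_j(\theta_{j,u})}>0\ \text{ a.e.},\qquad h_u=d\nu_j/d\pi_j>0.$$

In Case 1, the statistic on the right is $S_i$. In Case 2, the function $\eta$ in (11) does not involve $x_i$. Each term is then a function of $x_i$ times a function of $x_j$, so (8) holds with all $\eta_v=0$. Appendix B.2 proves (a) in both cases.

Appendix B.2 also shows that the mechanisms take finitely many values in Case 2, and in Case 1 when $i$ is a source of $\mathcal G'$. In the remaining case, every $g_{i,v}$ equals $d\mu_i/d\pi_i>0$, where $\mu_i$ is the base measure of $\tilde F_i$. Dividing by $(d\mu_i/d\pi_i)(d\nu_j/d\pi_j)$ and normalizing gives (3) for the conditional density, with possibly signed $b_v$. The derivation of (4) in Appendix B.3 did not use their signs, so (b) follows. ∎

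### B.6 Proof of Consequence 10

The first statement is the contrapositive of Theorem 9(a), since a piecewise constant map is piecewise affine in any statistic.

For the second, suppose that $\mathcal G\not\subseteq\mathcal G'$, and take $i,j,N$ from Theorem 9. Some mechanism of $j$ is a nonconstant affine function of $x_i$, so it takes infinitely many values. By part (b), for fixed $y$ and $z$, the function

$$Q(x)=x!\,P(X_i=x,X_j=y,X_N=z)$$

is an exponential sum in $x\in\{0,1,\dots\}$.

Since $N\cup\{i,j\}$ contains the parents of its members, the true factorization also gives

$$Q(x)=\sum_uC_u\exp\Big\{\gamma_ux-\sum_ke^{b_{ku}x+d_{ku}}\Big\},\qquad C_u>0,$$

where $k$ ranges over the children of $i$ in $N\cup\{j\}$. Both expressions are analytic and definable on $\mathbb R$, and they agree at infinitely many points. By (O1), they agree on an interval, and hence on $\mathbb C$.

Group the terms of this identity whose exponents differ by constants. For a state with $b_{ju}\ne0$, the exponent above is strictly concave on $\mathbb R$. Its group contains no term of the exponential sum, whose exponents are affine. The total coefficient of that group is therefore positive, contradicting Borel's theorem. ∎
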